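# Lower bounds for decision-making with valid inferential models

Claude

*Autonomous unpublished manuscript*

## Abstract

An inferential model (IM) recommends the action with the smallest upper expected loss. Martin, Prim, and Williams conjectured that, in invariant problems, the likelihood-based IM always recommends the best equivariant rule. We disprove this and show that no other valid IM can repair it. For a $d$-dimensional normal mean and convex invariant losses of at most exponential growth, we compare the maximum frequentist risk of the IM's rule with the best equivariant risk. The ratio counts as infinite if the IM has no rule with finite upper expected loss. When $d=1$, the likelihood-based IM has ratio at most 2. When $d\ge2$, the ratio is unbounded over losses for every valid IM, whether or not it is possibilistic or equivariant. For losses that depend on one linear combination of the parameters, the best worst-case ratio is $e^{\kappa d}$ up to polynomial factors, with an explicit $\kappa\approx0.326$, and the likelihood-based IM attains this exponent. Both lower bounds persist in large samples from regular parametric models. For a fixed asymmetric quantile loss, every valid possibilistic IM for the normal mean loses a factor of order at least $\sqrt d$ in some direction.

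## 1 Introduction

One reason to quantify uncertainty is that the result can be reused. The analyst reports a single summary of the data, and different users combine it with their own loss functions. In a location model, the flat-prior posterior serves all such users well: for every invariant loss, it yields the best equivariant rule. But a posterior can assign high probability to false hypotheses with high frequency (Balch et al., 2019). Inferential models, or IMs (Martin and Liu, 2013), avoid this through a calibration property called *validity*. This paper asks whether a valid summary can also serve all these users well.

Martin, Prim, and Williams (2026), henceforth MPW, rank actions by their upper expected loss under a likelihood-based possibilistic IM. Their Theorem 1 shows that this assessment is rarely much smaller than the realized loss. Their Theorem 4 shows that its minimizer is the best equivariant rule, provided the loss at that rule is a monotone function of the IM's contour. In their Section 5.4 they conjecture that the two rules agree without the monotonicity condition. They also list the frequentist risk of IM rules as an open problem.

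After the background in Section 2, we give two elementary counterexamples to the conjecture in Section 3.1. These leave room for two weaker hopes: the IM's rule might always be within a constant factor of optimal, or some other valid IM might be. For a scalar normal mean and convex losses, a factor of 2 does suffice.

Our main results rule out both hopes for a normal mean of dimension $d\ge2$. They concern convex invariant losses of at most exponential growth. They apply to every valid upper expectation, and they count the absence of a rule with finite upper expected loss as an infinite risk ratio. Theorem 1 shows that the ratio of maximum risks is unbounded over losses involving two coordinates. Theorem 2 finds the exact exponential rate, about $1.385^d$, of the best worst-case ratio over losses involving one linear combination. Corollary 1 carries the two lower bounds over to regular models in large samples. The losses used in these proofs are highly asymmetric, so Section 4 treats the ordinary quantile loss. There, valid possibilistic IMs must lose a factor of order $\sqrt d$ in some direction.

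It has long been known that projections of joint confidence regions are conservative (Scheffé, 1953). For likelihood-based IMs, Martin and Williams (2025) show that marginalizing the joint contour is less efficient than profiling. Raner (2026) proves that the Gaussian contour is minimax for a radial *Choquet risk*, a criterion that scores the contour itself; his Remark 3.2 distinguishes this from choosing an action. Andrews and Chen (2025) and Kiyani et al. (2025) show that minimax decisions over confidence or prediction sets give the tightest loss guarantees. Grünwald (2023) obtains e-posterior risk bounds within a constant factor of optimal for squared error in scalar problems.

Those results concern the size of a reported region or bound. A conservative bound can still be minimized at the optimal action, as happens for the Gaussian IM under squared error in every dimension. What is new here is a lower bound on the loss actually incurred, uniformly over valid IMs. Section 5 discusses what the bounds leave open, and the longest proof is in the appendix.

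## 2 Background

### 2.1 Setup and notation

Unless stated otherwise, $X\sim\mathsf N_d(\theta,I)$ with $\theta\in\mathbb R^d$. Write $Z\sim\mathsf N_d(0,I)$, $R=\|Z\|$, and $G(u)=\mathsf P(R>u)$. Let $\varphi$ be the standard normal density and $z_\varepsilon$ its upper $\varepsilon$-quantile. The density of $R$ is
$$p(t)=c_d\,t^{d-1}\varphi(t),\quad t>0,\qquad c_d=2/\mathsf E|Z_1|^{d-1}.$$
Since $\int_u^\infty t\varphi(t)\,dt=\varphi(u)$, we have
$$G(u)\ge p(u)/u,\qquad u>0,\ d\ge2. \tag{1}$$

### 2.2 Valid inferential models

A *valid IM* assigns to each $x$ a functional $\Pi_x$, from non-negative Borel functions of $\theta$ to $[0,\infty]$, with two properties.

- **A1.** $\Pi_x$ is monotone, positively homogeneous, and subadditive, and $\Pi_x1\le1$.
- **A2.** The *contour* $\pi_x(\theta)=\Pi_x1_{\{\theta\}}$ is jointly Borel, and $\mathsf P_\theta\{\pi_X(\theta)\le\alpha\}\le\alpha$ for all $\theta$ and all $\alpha\in[0,1]$.

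Property A1 implies
$$\Pi_xf\ge\pi_x(\theta)f(\theta)\quad\text{for all }\theta. \tag{2}$$
Hence A2 gives the reliability guarantee in MPW's Corollary 2, namely $\mathsf P_\theta\{\inf_a\Pi_X\ell_a/\ell_a(\theta)\le\alpha\}\le\alpha$ for every non-negative loss. Conversely, that guarantee applied to indicators of points is the inequality in A2.

The upper expectation over any set of probabilities satisfies A1. The definition also covers Grünwald's (2023) capped e-posterior bound $\sup_\theta\min\{1,1/S_\theta(x)\}f(\theta)$, where each $S_\theta$ is an e-variable.

An IM is *possibilistic* if $\sup_\theta\pi_x(\theta)=1$ and $\Pi_x$ is the Choquet integral
$$\Pi_xf=\int_0^1\sup_{\theta\in C_s(x)}f(\theta)\,ds,\qquad C_s(x)=\{\theta:\pi_x(\theta)>s\}. \tag{3}$$
The likelihood-based IM of MPW, denoted $\Pi^\circ$, is the possibilistic IM with contour $G(\|\theta-x\|)$.

### 2.3 Decision rules and their risk

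Actions are points $a\in\mathbb R^d$, and losses have the invariant form $\ell_a(\theta)=w(\theta-a)$. Let $\mathcal W_k$ consist of the functions
$$w(z)=\tilde w(v_1\cdot z,\ldots,v_j\cdot z),\qquad 1\le j\le k,$$
where $v_1,\ldots,v_j$ are orthonormal. The function $\tilde w:\mathbb R^j\to[0,\infty)$ must be convex, vanish at the origin, tend to infinity at infinity, and grow at most exponentially.

The equivariant rule $X+b$ has constant risk $\mathsf Ew(Z-b)$. Our benchmark is the best equivariant risk
$$\rho(w)=\min_b\mathsf Ew(Z-b)>0,$$
which is attained by the flat-prior Bayes rule.

An *IM rule* for $w$ is a measurable $\hat a$ such that $\Pi_x\ell_{\hat a(x)}=\min_a\Pi_x\ell_a<\infty$ almost surely. The IM's *risk ratio* is
$$\mathcal I(\Pi,w)=\inf_{\hat a}\ \sup_\theta\frac{\mathsf E_\theta\,w\{\theta-\hat a(X)\}}{\rho(w)},$$
where the infimum is over IM rules. Thus ties are broken in the IM's favor. If there is no IM rule, as for the vacuous IM, the ratio is infinite.

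The IM is chosen before the loss, and this order matters. If $w$ is known in advance and $X+b^\star$ is its Bayes rule, one can use the valid contour $\mathsf P\{w(Z-b^\star)\ge w(\theta-x-b^\star)\}$. The argument for MPW's Theorem 4 shows that this IM recommends $X+b^\star$.

## 3 IM rules and their frequentist risk

### 3.1 Examples

Let $w(z)=\tilde w(v\cdot z)$ belong to $\mathcal W_1$, and put $b=v\cdot(a-x)$. The level sets of $\Pi^\circ_x$ are balls centered at $x$, so (3) and convexity give
$$\Pi^\circ_x\ell_a=P(b):=\mathsf E\max\{\tilde w(R-b),\tilde w(-R-b)\}. \tag{4}$$
The frequentist risk of $X+bv$ is $Q(b):=\mathsf E\tilde w(Z_1-b)$.

**Example 1.** Fix $\varepsilon\in(0,\tfrac12)$ and a unit vector $v$. The quantile, or newsvendor, loss is
$$w_v(z)=\max\{(1-\varepsilon)\,v\cdot z,\ -\varepsilon\,v\cdot z\}. \tag{5}$$
Here $Q(b)=\varepsilon b+\mathsf E(Z_1-b)_+$ is minimized at $z_\varepsilon$, and $\rho(w_v)=\varphi(z_\varepsilon)$. On the other hand,
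$$P(b)=\mathsf E\max\{(1-\varepsilon)(R-b),\varepsilon(R+b)\},\qquad P'(b)=\varepsilon-\mathsf P\{(1-2\varepsilon)R>b\}.$$
So the IM chooses $\hat b=(1-2\varepsilon)G^{-1}(\varepsilon)$. For $d=1$ and $\varepsilon=\tfrac14$, this is $0.575$, whereas $z_\varepsilon=0.674$. The conjecture therefore fails for a scalar normal mean. As $d\to\infty$,
$$\mathcal I(\Pi^\circ,w_v)\sim\frac{\varepsilon(1-2\varepsilon)}{\varphi(z_\varepsilon)}\sqrt d. \tag{6}$$
For $\varepsilon=0.1$, the ratio is about $1.8$ when $d=10$ and $5.0$ when $d=100$.

**Example 2.** The conjecture also fails for squared error. Let $X=\theta+T$ with $T$ standard exponential. The likelihood-based contour is $e^{-(x-\theta)}1(\theta\le x)$. For $b\ge0$, the upper expected loss of the action $x-b$ is
$$\mathsf E\max\{b^2,(T-b)^2\}=b^2+2(1+b)e^{-2b}.$$
The best equivariant rule has $b=1$, where the derivative is $2-6e^{-2}\ne0$.

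For a scalar normal mean, the damage is limited.

**Proposition 1.** *If $d=1$, then $\mathcal I(\Pi^\circ,w)\le2$ for all $w\in\mathcal W_1$.*

*Proof.* Here $R=|Z_1|$, so (4) gives $Q\le P\le2Q$. If $\hat b$ minimizes $P$ and $b^\star$ minimizes $Q$, then $Q(\hat b)\le P(\hat b)\le P(b^\star)\le2Q(b^\star)$. ∎

### 3.2 What validity forces

The lower bounds use two lemmas. The first says that an upper-risk minimizer must balance competing terms of the loss. Our losses are built from
$$h(t)=(e^t-1)_+,$$
a relative of the LINEX loss (Zellner, 1986). This function is convex and non-decreasing, and
$$h(t)\ge t,\qquad h(t-1)\le h(t)/e,\qquad h(t+s)\le e^s\{h(t)+1\}. \tag{7}$$

**Lemma 1.** *Let $\Pi$ satisfy A1, let $f,g$ be real Borel functions, and let $A>0$. If $\Pi\{Ah(f)+h(g)\}$ is finite and at most $\Pi\{Ah(f-1)+h(g+1)\}$, then*
$$A\,\Pi h(f)\le5\{\Pi h(g)+1\}.$$

*Proof.* By A1, the hypothesis, and (7),
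$$A\,\Pi h(f)\le\Pi\{Ah(f)+h(g)\}\le e^{-1}A\,\Pi h(f)+e\{\Pi h(g)+1\}.$$
Rearrange and use $e^2/(e-1)<5$. ∎

The second lemma reduces the statistical problem to a deterministic one. Validity forces the contour to extend far along a typical line, at a level governed by the tail of $R$. Averaging over a prior, a classical device for confidence sets (e.g., Joshi, 1969), makes this precise without assuming equivariance.

**Lemma 2.** *Fix $u>0$, put $\alpha=G(u)/8$, and let $\psi\ge0$ be continuous with $0<\mathsf E\psi(Z_1)<\infty$. Suppose that for each unit vector $v$ there are at most three losses $w_j$, and unit vectors $\xi_j$, with the following property.*

> **(∗)** *Let $m\in\mathbb R^d$, and let $\Pi$ satisfy A1, with contour exceeding $\alpha$ somewhere on each of the two rays $\{m\pm tv:t\ge u\}$. If each $a_j$ minimizes $a\mapsto\Pi w_j(\cdot-a)$, with finite minimum, then some $j$ satisfies*
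> $$w_j(\theta-a_j)\ge\psi\{\xi_j\cdot(\theta-m)\}\quad\text{for all }\theta.$$

*Then, for every valid IM, there are $v$ and $j$ such that every IM rule for $w_j$ has maximum risk at least $\mathsf E\psi(Z_1)/12$.*

*Proof.* By continuity and Fatou's lemma, we can choose $\sigma\in(0,1)$ so close to 1 that
$$G(u/\sigma)\ge\tfrac12G(u),\qquad \mathsf E\psi(\sigma Z_1)>\tfrac12\mathsf E\psi(Z_1). \tag{8}$$
Give the parameter the prior $\mathsf N_d(0,\sigma^2(1-\sigma^2)^{-1}I)$. Under the joint distribution,
$$\Theta=m(X)+\sigma Z,\qquad m(X)=\sigma^2X, \tag{9}$$
with $Z$ independent of $X$. Write $Z=RV$, where $V$ is uniform on the sphere and independent of $R$.

Call $(x,v)$ *short* if $\pi_x(m(x)+tv)\le\alpha$ for Lebesgue-almost all $t\ge u$. This is a measurable condition. If $(X,V)$ is short and $\sigma R\ge u$, then $\pi_X(\Theta)\le\alpha$ almost surely. Averaging A2 over the prior gives
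$$\mathsf P\{(X,V)\text{ is short}\}\,G(u/\sigma)\le\alpha.$$
So $(X,V)$ is short with probability at most $\tfrac14$, and the same holds for $(X,-V)$. By Fubini's theorem, there is a fixed $v$ for which the event $E$ that neither $(X,v)$ nor $(X,-v)$ is short has probability at least $\tfrac12$.

Take the losses belonging to this $v$. If one has no IM rule, there is nothing to prove. Otherwise, let $\hat a_j$ be any IM rules. Property (∗) applies almost surely on $E$, so conditioning on $X$ gives
$$\sum_j\mathsf E\,w_j\{\Theta-\hat a_j(X)\}\ge\mathsf P(E)\,\mathsf E\psi(\sigma Z_1)>\tfrac14\mathsf E\psi(Z_1). \tag{10}$$
Each summand is at most the corresponding maximum risk. Hence the losses cannot all have IM rules with maximum risk below $\mathsf E\psi(Z_1)/12$. ∎

### 3.3 Risk properties: two-dimensional losses

The first main result says that Proposition 1 has no analogue in higher dimensions.

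**Theorem 1.** *For the normal mean model with $d\ge2$, every valid IM satisfies*
$$\sup_{w\in\mathcal W_2}\mathcal I(\Pi,w)=\infty.$$

The idea is that a valid IM overstates the chance of an error of size $r$ in the first coordinate by a factor of order $r^{d-1}$. We let the second coordinate of the action buy insurance against such an error, and the IM buys too much. Two auxiliary losses handle IMs that also overstate the cost of the insurance.

*Proof.* Fix $L>0$ and let $\psi(t)=h(t+L)$, so $\mathsf E\psi(Z_1)\ge L$. Define the finite constant
$$K=\sup_t\bigl[h(t+L)-\tfrac1{10}h\{2(t-L)\}\bigr].$$
For $r>0$, put $A=r/\varphi(r)$, $u=r+2(L+1)/r$, and $\alpha=G(u)/8$. By (1),
$$A\alpha\ge\frac{c_d}8\,r^{d-1}\frac{\varphi(u)}{\varphi(r)}.$$
The last ratio tends to $e^{-2(L+1)}$ as $r\to\infty$. Since $d\ge2$, we can fix $r$ so that
$$A\alpha>10(K+1). \tag{11}$$

Given $v$, choose a unit vector $v'\perp v$. Subscripts 1 and 2 denote coordinates along $v$ and $v'$. Consider three members of $\mathcal W_2$:
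$$w_0(z)=A\,h\{\tfrac r2(|z_1|-r)+z_2\}+h(-z_2),\qquad w_\pm(z)=h(\pm2z_2)+h(\mp z_2).$$

We first bound their optimal risks. Clearly $\rho(w_\pm)\le e^2+e^{1/2}$. For $w_0$, condition on $Z_2$ and put $r'=r-2Z_2/r$. Since $\varphi(t)\le\varphi(r)e^{-r(t-r)}$ for all $t$, the first term of $w_0(Z)$ has conditional mean at most
$$2A\int_{r'}^\infty e^{r(t-r')/2}\,\varphi(r)e^{-r(t-r)}\,dt=4e^{2Z_2}.$$
Thus all three losses have $\rho\le4e^2+e^{1/2}<32$.

Next we verify (∗), translating so that $m=0$. Put $b_0=v'\cdot a_0$ and $b_\pm=\pm v'\cdot a_\pm$. If some $b_j>L$, the second term of $w_j$ gives (∗), with $\xi_0=-v'$ and $\xi_\pm=\mp v'$. Suppose, for a contradiction, that all three are at most $L$, and set
$$T=\max_\pm\Pi h(\pm\theta_2+L).$$
This is finite by (7), because both $\Pi h(\mp\theta_2+b_\pm)$ are finite. Take the sign attaining $T$. Comparing $a_\pm$ with $a_\pm\pm v'$ and applying Lemma 1 gives
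$$\Pi h\{2(\pm\theta_2-L)\}\le\Pi h\{2(\pm\theta_2-b_\pm)\}\le5\{\Pi h(\mp\theta_2+b_\pm)+1\}\le5(T+1).$$
By the definition of $K$, it follows that $T\le\tfrac12(T+1)+K$, that is, $T\le2K+1$.

Now compare $a_0$ with $a_0+v'$. With $f(\theta)=\tfrac r2(|\theta_1-v\cdot a_0|-r)+\theta_2-b_0$, Lemma 1 gives
$$A\,\Pi h(f)\le5(T+1)\le10(K+1).$$
On one of the two rays in (∗), we have $|\theta_1-v\cdot a_0|\ge u$ and $\theta_2=0$, and hence $f\ge1$. So (2) gives $\Pi h(f)\ge\alpha$, which contradicts (11).

Lemma 2 now supplies a loss with $\mathcal I(\Pi,w)\ge L/(12\cdot32)$, and $L$ was arbitrary. ∎

### 3.4 Risk properties: one-dimensional losses

Many decisions depend on a single linear combination of the parameters. For these, the best achievable worst-case ratio grows exponentially with $d$, and we can identify the exponent. Define
$$J(\delta)=\tfrac12(\delta^2-1)-\log\delta,\qquad \kappa=\max_{0<\delta<1}\Bigl\{\delta\sqrt{2J(\delta)}-\tfrac12\delta^2\Bigr\}. \tag{12}$$
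Numerically, the maximizer is near $0.34$, with $\kappa\approx0.326$ and $e^\kappa\approx1.385$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for the normal mean model and all sufficiently large $d$,*
$$c\,d^{-3/2}e^{\kappa d}\ \le\ \inf_{\Pi\text{ valid}}\ \sup_{w\in\mathcal W_1}\mathcal I(\Pi,w)\ \le\ \sup_{w\in\mathcal W_1}\mathcal I(\Pi^\circ,w)\ \le\ C\,d\,e^{\kappa d}.$$

*Proof.* See Appendix A. ∎

By this criterion, the likelihood-based IM is optimal up to a polynomial factor. No shrinkage, different ranking of parameter values, or non-possibilistic upper expectation improves the exponent.

If the direction $v$ is known in advance, an IM built from $v\cdot X$ alone has ratio at most 2, by Proposition 1. Theorem 2 shows that, for large $d$, no single valid IM for $\theta$ comes close to matching these marginal IMs in all directions.

### 3.5 Risk properties: large-sample

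The lower bounds do not depend on exact normality. Let $X^N$ be an iid sample of size $N$ from a model indexed by an open subset of $\mathbb R^d$. Assume differentiability in quadratic mean at $\theta_0$, with non-singular Fisher information. After a linear reparametrization, that information is the identity. Put $\eta=\sqrt N(\theta-\theta_0)$, and let $S_N$ be $N^{-1/2}$ times the sample score at $\theta_0$.

We use the following standard consequence of local asymptotic normality (Le Cam and Yang, 2000, Ch. 6). Give $\eta$ the prior $\mathsf N_d(0,\sigma^2(1-\sigma^2)^{-1}I)$, conditioned on the parameter space. Then the total variation distance between the laws of $(X^N,\eta)$ and $(X^N,\sigma^2S_N+\sigma Z)$ tends to zero, where $Z$ is independent of $X^N$.

**Corollary 1.** *In this setting, take either (i) $d\ge2$, $k=2$, and any $B<\infty$, or (ii) $d$ sufficiently large, $k=1$, and $B=c\,d^{-3/2}e^{\kappa d}$. There is $M<\infty$ with the following property. For every sequence of valid IMs and all large $N$, there is $w\in\mathcal W_k$ such that every IM rule for the loss $w\{\sqrt N(\theta-a)\}$ satisfies*
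$$\sup_{\|\theta-\theta_0\|\le M/\sqrt N}\mathsf E_\theta\min\bigl[M,\ w\{\sqrt N(\theta-\hat a)\}\bigr]\ge B\rho(w).$$

*Proof.* The proofs of Theorems 1 and 2 verify (∗) for losses with $\mathsf E\psi(Z_1)/12\ge B\rho(w_j)$. That property does not involve the model, so only the proof of Lemma 2 needs to be repeated.

Work in the coordinate $\eta$, with $m=\sigma^2S_N$ and with contour zero outside the parameter space. Under the approximating law, (9) holds exactly, and the contour at $\eta$ is at most $\alpha$ with probability at most $\alpha+o(1)$. Hence some $v$ gives $\mathsf P(E)\ge\tfrac12-o(1)$.

By (8), we can choose $M'$ with $\mathsf E\min\{M',\psi(\sigma Z_1)\}>\tfrac12\mathsf E\psi(Z_1)$. In (10), truncate each loss at $M'$ and restrict to $\|\eta\|\le M$. The integrands are now bounded, so under the true joint law the sum is at least
$$\tfrac12\mathsf E\min\{M',\psi(\sigma Z_1)\}-3M'\,\mathsf P(\|\eta\|>M)-o(1).$$
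For a sufficiently large fixed $M\ge M'$, this exceeds $\tfrac14\mathsf E\psi(Z_1)$ for all large $N$. Conclude as in Lemma 2. ∎

For comparison, a regular efficient estimator, shifted by $b^\star/\sqrt N$, makes the left side at most $\rho(w)+o(1)$ for each $w$. There is no conflict with MPW's Theorem 2. That result concerns consistency of the assessment for a fixed loss, and it does not resolve errors of order $N^{-1/2}$.

## 4 Application to quantile loss

The losses above grow exponentially and heavily penalize rare errors. We now return to the piecewise linear loss (5), with $\varepsilon$ fixed, so that only the direction is unknown to the analyst.

**Theorem 3.** *Fix $\varepsilon\in(0,\tfrac12)$. For the normal mean model, every valid possibilistic IM satisfies*
$$\sup_{\|v\|=1}\mathcal I(\Pi,w_v)\ge\frac{\varepsilon(1-2\varepsilon)}{\varphi(z_\varepsilon)}\ \sup_{r>0}\,r\{G(r)-2\varepsilon\}.$$

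Since $R/\sqrt d\to1$ in probability, the last supremum is at least $(1-2\varepsilon-o(1))\sqrt d$. So the ratio (6) of the likelihood-based IM can be reduced asymptotically by at most the factor $1-2\varepsilon$.

The proof adds the losses for $v$ and $-v$, which gives a multiple of the interval score (Gneiting and Raftery, 2007). It also uses Urysohn's inequality: a compact convex set of mean width $2M$ has volume at most that of a ball of radius $M$ (Schneider, 2014).

*Proof.* We may assume that IM rules exist for every $v$. Fix $\alpha\in(2\varepsilon,1)$, $\sigma\in(0,1)$, and $r>0$, and use the joint distribution (9). Let $W(x,v)$ be the width of $C_\alpha(x)$ in direction $v$, and let $2M(x)$ be its average over the sphere. These functions are universally measurable because the contour is Borel.

Among sets of a given volume, the ball centered at $m(x)$ has the largest posterior probability. Validity and Urysohn's inequality, applied to the closed convex hull of $C_\alpha(x)$ when $M(x)<\infty$, therefore give
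$$1-\alpha\le\mathsf E[1-G\{M(X)/\sigma\}]\le1-G(r)+\mathsf P\{M(X)>\sigma r\}.$$
Thus $\mathsf EM(X)\ge\sigma r\{G(r)-\alpha\}$, and some fixed $v$ satisfies
$$\mathsf EW(X,v)\ge2\sigma r\{G(r)-\alpha\}. \tag{13}$$

Let $\hat a_\pm$ be IM rules for $w_{\pm v}$, and fix an $x$ at which both attain finite minima. Put
$$H_s^\pm=\sup_{\theta\in C_s(x)}\pm v\cdot\theta,\qquad q_s^\pm=(1-\varepsilon)H_s^\pm-\varepsilon H_s^\mp,\qquad b_\pm=\pm v\cdot\hat a_\pm(x).$$
By (3), the $H_s^\pm$ are finite for $0<s<1$, and $b_\pm$ minimizes
$$b\mapsto\int_0^1\max\{(1-\varepsilon)(H_s^\pm-b),\ \varepsilon(H_s^\mp+b)\}\,ds.$$
The right derivative is $\varepsilon-\mathrm{Leb}\{s:q_s^\pm>b\}$, which must be non-negative at $b_\pm$. Since $\alpha>2\varepsilon$, some $s\in(0,\alpha)$ satisfies both $q_s^+\le b_+$ and $q_s^-\le b_-$. For every $\theta$, it follows that
$$w_v(\theta-\hat a_+)+w_{-v}(\theta-\hat a_-)\ge\varepsilon(b_++b_-)\ge\varepsilon(1-2\varepsilon)(H_s^++H_s^-)\ge\varepsilon(1-2\varepsilon)W(x,v).$$
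By (13), one of the two rules has maximum risk at least $\varepsilon(1-2\varepsilon)\sigma r\{G(r)-\alpha\}$. Divide by $\varphi(z_\varepsilon)$, and let $\sigma\uparrow1$ and $\alpha\downarrow2\varepsilon$. ∎

Unlike Theorems 1 and 2, this result needs the possibilistic form.

**Example 3.** For $K>1$, let
$$\mathsf Q_x=(1-\varepsilon)\,\mathsf N_d(x,s^2I)+\varepsilon\,\mathsf N_d(x,K^2I).$$
By continuity, we can choose $s\in(0,1)$ so that $v\cdot(\theta-x)$ has upper $\varepsilon$-quantile $z_\varepsilon$ under $\mathsf Q_x$. Then, for every loss $w_v$, the function $a\mapsto\mathsf Q_x\ell_a$ is minimized exactly at the Bayes actions. Its minimum is at least $\varepsilon^2K\,\mathsf E|Z_1|$, which exceeds $P(z_\varepsilon)$ for large $K$.

The upper expectation $\Pi_xf=\max\{\Pi^\circ_xf,\mathsf Q_xf\}$ has the same contour as $\Pi^\circ_x$, so it is valid. It is at least $\mathsf Q_x\ell_a$ at every action, with equality at the Bayes actions. It therefore recommends the Bayes rule in every direction. For these losses, a more conservative assessment gives better actions than $\Pi^\circ$ by a factor of order $\sqrt d$. This is why bounds on the size of an assessment do not settle the quality of its minimizer.

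## 5 Conclusion

MPW established a reliability guarantee for all losses and an optimality theorem for a special class of losses. For a normal mean of dimension at least two, no assessment satisfying A1 has that guarantee together with optimality, even up to a constant factor, over all convex invariant losses. For losses depending on one linear combination, the likelihood-based IM already has the best possible exponential rate. To do better while still minimizing a valid upper expected loss, the analyst must use information about the loss when constructing the IM.

Several questions remain open. We have not found the best constant in Proposition 1 or the polynomial factor in Theorem 2. Our lower bounds also concern only the minimization of upper expected loss. Criteria that use lower expectations as well, such as the Hurwicz criterion, need not satisfy A1 and require a separate analysis.

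## Appendix A: Proof of Theorem 2

Put $n=d-1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $n$ is large. Stirling's formula gives $c_d\asymp(e/n)^{n/2}$, so
$$p(t)\asymp(et^2/n)^{n/2}\varphi(t)\quad\text{uniformly in }t>0. \tag{14}$$

The function maximized in (12) has limits $0$ and $-\tfrac12$ at the endpoints and exceeds $0.32$ at $\delta=\tfrac13$. So the maximum is attained, and $\kappa>1/(2e)$. Extend $J$ by zero on $[1,\infty)$. Then $J$ is non-increasing, and
$$J(\delta)>\tfrac12\delta^2\ \text{ if }\delta<e^{-1/2},\qquad J(\delta)\le\tfrac1{2e}<\kappa\ \text{ if }\delta\ge e^{-1/2}. \tag{15}$$

### A.1 Lower bound

Let $\delta$ attain the maximum in (12), and put $y=\sqrt{2J(\delta)}-\delta$. Then $\kappa=J(\delta)-y^2/2$, so (15) forces $\delta<e^{-1/2}$ and $y>0$. Define
$$u=\frac{\sqrt n}\delta,\quad \alpha=\frac{G(u)}8,\quad A=\frac{30e^{1/\delta}n}\alpha,\quad s_1=\frac1\delta-\delta-\frac1n,\quad s_2=y+\delta.$$
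Given $v$, write $z_1=v\cdot z$ and take
$$w_\pm(z)=A\,h(\pm z_1/\sqrt n-s_1)+h(\mp z_1/\sqrt n-s_2),\qquad \psi(t)=h(t/\sqrt n-y).$$
Both losses belong to $\mathcal W_1$, since $s_1,s_2>0$.

*Verification of (∗).* Translate so that $m=0$, and put $b_\pm=\pm v\cdot a_\pm/\sqrt n$. If either $b_\pm>\delta$, the second term of that loss gives (∗), with $\xi_\pm=\mp v$. Suppose both are at most $\delta$, and set
$$T=\max_\pm\Pi h(\pm\theta_1/\sqrt n-\delta-s_1).$$
This is finite because both minima are finite. Since $\delta+s_1=1/\delta-1/n$, the ray condition and (2) give $T\ge\alpha h(1/n)\ge\alpha/n$.

Take the sign attaining $T$, and compare $a_\pm$ with $a_\pm\pm\sqrt n\,v$. Lemma 1, the inequalities $b_\pm\le\delta\le s_2$, and (7) yield
$$AT\le5\{\Pi h(\mp\theta_1/\sqrt n)+1\}\le5\{e^{1/\delta}(T+1)+1\}\le10e^{1/\delta}(T+1).$$
Dividing by $T$ gives $A\le20e^{1/\delta}n/\alpha$, a contradiction. So (∗) holds.

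*Risk estimates.* Substituting $Z_1=s\sqrt n+t/\sqrt n$ shows that, uniformly for $s$ in a fixed compact subset of $(0,\infty)$,
$$\mathsf Eh(Z_1/\sqrt n-s)=\frac{\varphi(s\sqrt n)}{\sqrt n}\int_0^\infty(e^{t/n}-1)\,e^{-st-t^2/(2n)}\,dt\asymp n^{-3/2}e^{-ns^2/2}. \tag{16}$$
By (1) and (14), $A\lesssim n^{3/2}\delta^ne^{-n/2+n/(2\delta^2)}$. Therefore
$$\rho(w_\pm)\le\mathsf Ew_\pm(Z)\lesssim\delta^ne^{-n/2+n/(2\delta^2)}e^{-n(1/\delta-\delta)^2/2}+e^{-ns_2^2/2}=2e^{-nJ(\delta)}.$$
Also $\mathsf E\psi(Z_1)\asymp n^{-3/2}e^{-ny^2/2}$ by (16). Lemma 2 supplies a loss whose risk ratio is at least a constant times
$$n^{-3/2}e^{n\{J(\delta)-y^2/2\}}=n^{-3/2}e^{\kappa n}.$$

### A.2 Upper bound

Let $w(z)=\tilde w(v\cdot z)$ belong to $\mathcal W_1$. Put $f(t)=\tilde w(t_+)$ and $g(t)=\tilde w(-t_+)$, where $t_+=\max(t,0)$. Both functions are convex and non-decreasing. The functions $P$ and $Q$ of Section 3.1 become
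$$P(b)=\mathsf E\max\{f(R-b),g(R+b)\},\qquad Q(b)=\mathsf Ef(Z_1-b)+\mathsf Eg(Z_1+b).$$
They are finite and convex, and they tend to infinity as $|b|\to\infty$. Let $\hat b$ minimize $P$, let $b^\star$ minimize $Q$, and put $\rho=Q(b^\star)$. Since $X+\hat bv$ is an IM rule, it suffices to show that $Q(\hat b)\lesssim d\,e^{\kappa n}\rho$.

The case $\hat b=b^\star$ is trivial. By reflection, assume $\hat b=b^\star+\delta\sqrt n$ for some $\delta>0$. Put $\tau=\delta\sqrt n/d$ and
$$\Delta(t)=g(t+\hat b)-g(t+\hat b-\tau).$$
Convexity implies that $\Delta$ is non-negative and non-decreasing, and that $g(t+\hat b)\le g(t+b^\star)+d\,\Delta(t)$. Also $f(t-\hat b)\le f(t-b^\star)$. Hence, for any $t_0\in[-\infty,\infty)$,
$$Q(\hat b)\le\rho+\mathsf E\{g(Z_1+\hat b);Z_1\le t_0\}+d\,\mathsf E\{\Delta(Z_1);Z_1>t_0\}. \tag{17}$$

*Step 1: using the optimality of $\hat b$.* We have
$$\mathsf Eg(R+\hat b)\le P(\hat b)\le P(\hat b-\tau)\le\mathsf Ef(R-\hat b+\tau)+\mathsf Eg(R+\hat b-\tau).$$
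Put $\gamma=\min(\delta n/d,1)$. Since $f$ is non-decreasing, it follows that
$$\mathsf E\Delta(R)\le\mathsf Ef(R-\gamma\sqrt n-b^\star).$$
By (14), the density of $R-\gamma\sqrt n$ satisfies
$$\frac{p(t+\gamma\sqrt n)}{\varphi(t)}\lesssim(e/n)^{n/2}e^{n\gamma^2/2}\sup_{s>0}s^ne^{-\gamma\sqrt n\,s}=e^{nJ(\gamma)}.$$
Since $J'(t)\ge-1/t$, we also have $nJ(\gamma)\le nJ(\delta)+n\log(d/n)\le nJ(\delta)+1$. Consequently,
$$\mathsf E\Delta(R)\lesssim e^{nJ(\delta)}\rho. \tag{18}$$

Take $t_0=-\infty$ in (17) and use $Z_1\le R$. This gives $Q(\hat b)\lesssim d\,e^{nJ(\delta)}\rho$, which suffices when $\delta\ge e^{-1/2}$, by (15). From now on, assume $\delta<e^{-1/2}$.

*Step 2: splitting at $t_0=y\sqrt n$, for $y\ge0$.* For $t\le t_0$, we have $\varphi(t)\le e^{n(\delta y+\delta^2/2)}\varphi(t+\delta\sqrt n)$. Therefore
$$\mathsf E\{g(Z_1+\hat b);Z_1\le t_0\}\le e^{n(\delta y+\delta^2/2)}\rho. \tag{19}$$

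Define $D(y)=y^2/2$ for $y\le1$ and $D(y)=\tfrac12+\log y$ for $y\ge1$. We claim that
$$\mathsf E\{\Delta(Z_1);Z_1>t_0\}\lesssim e^{-nD(y)}\,\mathsf E\Delta(R). \tag{20}$$
For $y\ge1$, this follows directly from (14). For $y<1$, the range $Z_1>\sqrt n$ is covered by the case $y=1$. The remaining range contributes at most $\Delta(\sqrt n)e^{-ny^2/2}$. Finally, $\Delta(\sqrt n)\le\mathsf E\Delta(R)/G(\sqrt n)$, and $G(\sqrt n)\to\tfrac12$ by the central limit theorem. This proves (20).

Combining (17)–(20) gives, for every $y\ge0$,
$$Q(\hat b)/\rho\lesssim e^{n(\delta y+\delta^2/2)}+d\,e^{n\{J(\delta)-D(y)\}}. \tag{21}$$

*Step 3: choosing $y$.* By (15), there is $y>0$ with
$$\delta y+\tfrac12\delta^2=J(\delta)-D(y).$$
If $y\le1$, then $y=\sqrt{2J(\delta)}-\delta$, and the common value is $\delta\sqrt{2J(\delta)}-\delta^2/2\le\kappa$.

If $y>1$, put $\omega=\delta y$. The equation becomes $\omega+\log\omega+1=0$, so $\omega\in(0,1)$ and $2J(\omega)=(1+\omega)^2$. Since $\delta<\omega$, the common value is at most
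$$\omega+\tfrac12\omega^2=\omega\sqrt{2J(\omega)}-\tfrac12\omega^2\le\kappa.$$
In both cases, (21) gives $Q(\hat b)\lesssim d\,e^{\kappa n}\rho$. ∎
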